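\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Mutually unbiased bases attain the one-half erasure barrier in dimensions $3^n$, and lower bounds for Gabor frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salanevich and Strachan proved that a maximal set of mutually unbiased bases (MUB) in $\C^M$ allows stable reconstruction at every adversarial erasure rate below $1/2$, and asked whether higher rates can be guaranteed. We show that they cannot. For every $M=3^n$, we construct a nonzero signal with exactly $(M+1)/2$ nonzero coefficients in each of the $M+1$ standard MUB. This meets the general bound with equality, which happens for the standard bases in no other odd prime power dimension. For the class of frames with at least $\alpha M$ unbiased bases and condition number $C$, we determine the best guaranteed erasure rate asymptotically as $\alpha\to0$ or $C\to1$. We also prove two lower bounds for cyclic Gabor frames. In prime dimensions, the worst-case condition number of the full Alltop frame at erasure rate $p$ is at least exponential in $1/(1-p)$. In every dimension and for every window, a Gabor frame with frame set $F\times\Z_M$ needs at least a constant multiple of $\log M$ time shifts to withstand a fixed positive erasure rate with a fixed condition number.
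\end{abstract}

\section{Introduction}

A redundant linear encoding protects a signal against noise and against the loss of some of the transmitted numbers. Frames give a way to measure both kinds of protection. A family $\Phi=\{\varphi_j\}_{j=1}^N$ that spans $\C^M$ is a \emph{frame}, and its \emph{frame bounds} are
\[
A_\Phi=\min_{\|x\|_2=1}\sum_{j=1}^N|\langle x,\varphi_j\rangle|^2,
\qquad
B_\Phi=\max_{\|x\|_2=1}\sum_{j=1}^N|\langle x,\varphi_j\rangle|^2 .
\]
The \emph{condition number} $\sqrt{B_\Phi/A_\Phi}$ bounds the amplification of relative noise in least squares reconstruction. If an adversary erases some coefficients, what matters is the condition number of the vectors that survive.

For frames of nearly minimal coherence, the standard guarantees stop when half of the coefficients are erased. They are proved by a second moment computation, so one may suspect that the number $1/2$ is a weakness of the method. In this paper, we show that for mutually unbiased bases it is the true threshold. We then examine how far the other parameters in these guarantees can be improved, both for mutually unbiased bases and for Gabor frames.

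\subsection{Related work}

The following notion is due to Fickus and Mixon. We round $pN$ down so that it applies to all $p$.

\begin{definition}[\cite{FM}]
Let $p\in[0,1)$ and $C\ge1$. A frame with $N$ vectors is a \emph{$(p,C)$-numerically erasure-robust frame}, or \emph{$(p,C)$-NERF}, if deleting any $\lfloor pN\rfloor$ of its vectors leaves a frame with condition number at most $C$.
\end{definition}

Fickus and Mixon showed that certain equiangular tight frames tolerate every rate $p<1/2$ with $C$ independent of the dimension. Their constructions do not pass this ``one-half barrier''. Wang \cite{Wang} later showed that Gaussian frames do pass it.

An \emph{$m$-MUB frame} is a union of $m$ orthonormal bases of $\C^M$ in which vectors from different bases have inner products of modulus $M^{-1/2}$. Necessarily $m\le M+1$. Salanevich and Strachan brought these frames up to the barrier.

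\begin{theorem}[{\cite[Theorem 5.5]{SS}}]\label{th:SS}
An $m$-MUB frame with $m=\alpha M$ is a $(p,C)$-NERF whenever
\[
p\le\frac{\alpha(C^2-1)^2}{\alpha(C^2-1)^2+(C^2+1)^2}.
\]
\end{theorem}

For prime $M\ge5$, this covers the Gabor frames $(g_A,F\times\Z_M)$ with the Alltop window $g_A$ and any $F$ of size $\alpha M$. In \cite[Section 6.1]{SS}, two further possibilities are raised on the basis of numerical experiments. The first is that higher trace moments may give guarantees above $1/2$ for MUB frames. The second is that $(g,F\times\Z_M)$ with a random window may be robust to erasures even when $|F|$ stays bounded. We rule out both.

A set of erasures destroys a frame exactly when it contains all nonzero coefficients of some nonzero signal, so the question is tied to uncertainty relations. In prime dimensions, Fiorentino and Weigert \cite{FW} showed that a nonzero signal has at least $(M+1)^2/2$ nonzero coefficients in the $M+1$ standard MUB, and they found equality only for $M=3$. The exact minimum in prime dimensions is the subject of recent work of Li \cite{Li}. Signals that are concentrated in several MUB at once were constructed by Ballester and Wehner \cite{BW} and by Ambainis \cite{Amb}, in regimes where the number of bases is $o(M)$.

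The closest precursor of our main example is the \emph{MUB-balanced state} of Appleby and of Amburg, Sharma, Sussman and Wootters \cite{ASSW}. For prime powers $M\equiv3\pmod4$, this is a vector whose coefficient moduli are the same, up to order, in all standard MUB. The distribution of its entries was analyzed by Katz \cite{Katz}, and powers of $3$ are noted in \cite{ASSW} as exceptions to its semicircular behavior. For odd $n$, our vector in dimension $3^n$ is this state. In that case, therefore, neither the vector nor the special role of characteristic three is new. We give one computation for all $n$ and draw the consequences for erasures. For even $n$, it also yields MUB-balanced states in dimensions $M\equiv1\pmod 4$, whose existence is left open in \cite{ASSW}.

\subsection{Main results}

For an odd prime power $M$, let $\Phi_M$ be the standard $(M+1)$-MUB frame, recalled in Section~\ref{sec:background}. It has $M(M+1)$ vectors.

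\begin{theorem}\label{th:barrier}
Let $M$ be an odd prime power. Deleting fewer than $(M+1)^2/2$ vectors from $\Phi_M$ always leaves a frame. There is a set of exactly $(M+1)^2/2$ vectors whose deletion does not leave a frame if and only if $M$ is a power of $3$. For every $M=3^n$, $n\ge1$, there is a unit vector $x$ with
\[
|\langle x,\varphi\rangle|^2\in\Big\{0,\frac2{M+1}\Big\}\qquad\text{for all }\varphi\in\Phi_M.
\]
\end{theorem}

Thus, for $M=3^n$, the frame $\Phi_M$ is not a $(p,C)$-NERF for any $C$ once $p\ge\frac12+\frac1{2M}$. No fixed rate above $1/2$ can be guaranteed for MUB frames as a class, even if $C$ is allowed to depend on $M$.

Next, we consider the dependence on $\alpha$ and $C$. For $\alpha\in(0,1]$ and $C>1$, let $p_*(\alpha,C)$ be the supremum of all $p$ such that, for all sufficiently large $M$, every $m$-MUB frame in $\C^M$ with $m\ge\alpha M$ is a $(p,C)$-NERF.

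\begin{theorem}\label{th:tradeoff}
We have $p_*(\alpha,C)\le 1/2$ and $\lim_{C\to\infty}p_*(1,C)=1/2$. Put $\delta=1-C^{-2}$. Then
\[
p_*(\alpha,C)\ge\frac{\alpha\delta^2}{1+2\alpha\delta},
\qquad\text{and}\qquad
p_*(\alpha,C)\le\frac{\delta}{r-1}\quad\text{for every odd prime } r\le\frac1{\alpha\delta}-2 .
\]
In particular, $p_*(\alpha,C)=(1+o(1))\,\alpha\delta^2$ as $\alpha\delta\to0$.
\end{theorem}

So when $\alpha\to0$ or $C\to1$, the rate in Theorem~\ref{th:SS} can be improved asymptotically by the factor $(1+C^{-2})^2$, and by no more.

The examples behind these two theorems live in dimensions that are high powers of a prime. Our remaining results concern the cyclic Gabor frames studied in \cite{SS}.

\begin{theorem}\label{th:alltop}
Let $M\ge5$ be prime and $g_A(j)=M^{-1/2}e^{2\pi ij^3/M}$.
\begin{enumerate}
\item For each $1\le m\le M$ there is a set $F\subset\Z_M$ of size $m$ with the following property. If $(g_A,F\times\Z_M)$ is a $(p,C)$-NERF with $p\le1/2$, then
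\[
C\ge\frac15\exp\Big(\frac{p^2M}{240\,m}\Big).
\]
\item If $(g_A,\Z_M\times\Z_M)$ is a $(p,C)$-NERF, then $C\ge\frac15\exp\big(\frac1{4000(1-p)}\big)$.
\end{enumerate}
\end{theorem}

By the first part, an erasure rate that is valid for all $F$ of density $\alpha$, with $C$ fixed, must tend to zero with $\alpha$ in prime dimensions too. Finally, when $F$ is very small, no choice of $F$ or of the window helps.

\begin{theorem}\label{th:log}
Let $M\ge2$, $g\in\C^M\setminus\{0\}$, $F\subset\Z_M$ and $0<p\le1/2$. If $(g,F\times\Z_M)$ is a $(p,C)$-NERF, then
\[
|F|\ge c(p,C)\log M,\qquad\text{where }\ c(p,C)=\frac1{4\log(15C)}\Big(\frac p{25C^2}\Big)^9 .
\]
\end{theorem}

We have not optimized the constants in the last two theorems.

\subsection{Notation}

Inner products are linear in the first argument, and logarithms are natural. We write $e(\theta)=e^{2\pi i\theta}$, and $\Phi_J=\{\varphi_j\}_{j\in J}$ for a subfamily of a frame $\Phi$. The matrix trace is denoted by $\Tr$.

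If $M=r^n$ with $r$ an odd prime, then $\F_M$ is the field with $M$ elements and $\tr:\F_M\to\F_r$ is the field trace. We set $\psi(u)=e(\tr(u)/r)$, and we let $\chi$ be the quadratic character of $\F_M$, with $\chi(0)=0$. The inverse of the automorphism $u\mapsto u^r$ is written $u\mapsto u^{1/r}$.

\bigskip

Section~\ref{sec:background} recalls the frames that we use, and Section~\ref{sec:general} gives two general estimates. Theorems~\ref{th:barrier} and~\ref{th:tradeoff} are proved in Section~\ref{sec:MUB}, and Theorems~\ref{th:alltop} and~\ref{th:log} in Section~\ref{sec:Gabor}. Section~\ref{sec:discussion} lists what remains open. The Appendix collects the character sums and the combinatorial lemma needed in the proofs.

\section{Frame theory background}\label{sec:background}

\subsection{The standard mutually unbiased bases}

Let $M$ be an odd prime power, and index the coordinates of $\C^M$ by $\F_M$. For $a,b\in\F_M$, put
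\[
\varphi_{a,b}(j)=M^{-1/2}\psi(aj^2+bj),\qquad \varphi_{\infty,b}(j)=\one_{\{j=b\}} .
\]
For each $a\in\F_M\cup\{\infty\}$, the family $\mathcal B_a=\{\varphi_{a,b}\}_{b\in\F_M}$ is an orthonormal basis. By Lemma~\ref{lem:gauss}, these bases are mutually unbiased \cite{WF}. Their union is the frame $\Phi_M$.

\subsection{Gabor frames}

For $(k,\ell)\in\Z_M\times\Z_M$, let $\pi(k,\ell)g(j)=e(\ell j/M)g(j-k)$. The Gabor system with window $g$ and frame set $\Lambda$ is $(g,\Lambda)=\{\pi(\lambda)g\}_{\lambda\in\Lambda}$. For prime $M\ge5$, expanding $(j-k)^3$ shows that the Alltop window \cite{Alltop} satisfies
\begin{equation}\label{eq:alltop}
\pi(k,\ell)g_A(j)=e(-k^3/M)\,e(j^3/M)\,\varphi_{-3k,\ \ell+3k^2}(j).
\end{equation}
Hence $(g_A,F\times\Z_M)$ coincides with $\bigcup_{a\in-3F}\mathcal B_a$, up to one unitary map and a phase for each vector. Neither affects the frame bounds of any subfamily.

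Over $\F_M$, we use the symmetrized time-frequency shifts
\[
W(k,\ell)x(j)=\psi(\ell j-k\ell/2)\,x(j-k),\qquad k,\ell\in\F_M .
\]
They are unitary, with $W(\lambda)^*=W(-\lambda)$ and $\Tr W(\lambda)=M\one_{\{\lambda=0\}}$, and
\begin{equation}\label{eq:weyl}
W(k,\ell)W(k',\ell')=\psi\big((k'\ell-k\ell')/2\big)\,W(k+k',\ell+\ell').
\end{equation}
Put $\lambda_a=(-1,-2a)$ for $a\in\F_M$, and $\lambda_\infty=(0,1)$. Direct substitution gives
\begin{equation}\label{eq:ambiguity}
\langle W(\lambda)\varphi_{a,b},\varphi_{a,b}\rangle=
\begin{cases}\psi(bu),&\lambda=u\lambda_a\text{ for some }u\in\F_M,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}

\section{Frame bounds after erasures: general case}\label{sec:general}

To bound a condition number from below, we exhibit one signal whose surviving coefficients are small on average.

\begin{lemma}\label{lem:test}
Let $\Phi=\{\varphi_j\}_{j=1}^N\subset\C^M$ be a $(p,C)$-NERF of unit vectors. If $|J|\ge(1-p)N$, then
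\[
\frac M{|J|}\sum_{j\in J}|\langle x,\varphi_j\rangle|^2\ge C^{-2}\|x\|_2^2\qquad\text{for all }x\in\C^M .
\]
\end{lemma}

\begin{proof}
Let $J'\subset J$ consist of the $N-\lfloor pN\rfloor$ indices with the smallest values of $|\langle x,\varphi_j\rangle|$. The average of $|\langle x,\varphi_j\rangle|^2$ over $J$ is at least its average over $J'$, which is at least $A_{\Phi_{J'}}\|x\|_2^2/|J'|$. The matrix $\sum_{j\in J'}\varphi_j\varphi_j^*$ has trace $|J'|$, so $A_{\Phi_{J'}}\ge C^{-2}B_{\Phi_{J'}}\ge C^{-2}|J'|/M$.
\end{proof}

In the other direction, we need the second moment bound of \cite{SS} in a slightly sharper form, together with its equality case. We derive it from inequality \eqref{eq:bessel} below, which is due to Wu, Yu and M{\o}lmer \cite{WYM}.

\begin{proposition}\label{pr:second}
Let $\Phi$ be an $m$-MUB frame in $\C^M$, $M\ge2$, and let $\Phi_J$ be obtained by erasing a set $E$ of $pmM$ vectors. Then
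\begin{equation}\label{eq:second}
m(1-p)-\sqrt{p(1-p)\,m(M-1)}\ \le\ A_{\Phi_J}\ \le\ B_{\Phi_J}\ \le\ m .
\end{equation}
If $m=M+1$, then $\Phi_J$ is a frame whenever $|E|<(M+1)^2/2$. If $m=M+1$, $|E|=(M+1)^2/2$, and a unit vector $x$ is orthogonal to $\Phi_J$, then $|\langle x,\varphi\rangle|^2=2/(M+1)$ for all $\varphi\in E$.
\end{proposition}

\begin{proof}
Let $\|x\|_2=1$ and $P(\varphi)=|\langle x,\varphi\rangle|^2$. Then $\sum_{\varphi\in\Phi}P(\varphi)=m$, which gives the upper bound.

For each basis, consider the space of traceless matrices that are diagonal in that basis. By unbiasedness, these $m$ spaces are pairwise orthogonal for the Hilbert--Schmidt inner product. The projection of $xx^*-I/M$ to each of them is its diagonal in the corresponding basis. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{\varphi\in\Phi}\Big(P(\varphi)-\frac1M\Big)^2\le\Big\|xx^*-\frac IM\Big\|_{\rm HS}^2=1-\frac1M .
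\end{equation}
Since $P-1/M$ has sum zero, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:CS}
\sum_{\varphi\in E}P(\varphi)-pm=\sum_{\varphi\in\Phi}\big(\one_E(\varphi)-p\big)\Big(P(\varphi)-\frac1M\Big)\le\sqrt{p(1-p)\,m(M-1)} .
\end{equation}
This proves \eqref{eq:second}.

For $m=M+1$, the left side of \eqref{eq:second} is positive if $p<\frac{M+1}{2M}$, that is, if $|E|<(M+1)^2/2$. It vanishes if $|E|=(M+1)^2/2$. In the latter case, a unit vector orthogonal to $\Phi_J$ gives equality in \eqref{eq:CS}. Then $P-1/M$ is proportional to $\one_E-p$. So $P$ is constant on $E$, with value $m/|E|=2/(M+1)$.
\end{proof}

\section{Limits of robustness to erasures for MUB frames}\label{sec:MUB}

\subsection{The case of characteristic three}

In this subsection $M=3^n$. We use freely that $4=1$, $-2=1$ and $1/2=-1$ in $\F_M$.

Our signal is a common eigenvector of a group of $M+1$ unitary matrices. This group is a nonsplit torus in the Weil representation, as in \cite{ASSW}, but we verify everything that we need directly. Fix a nonsquare $d\in\F_M$. The quadratic form $Q(k,\ell)=\ell^2-k^2/d$ vanishes only at the origin. Define
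\[
V_t=-\frac1M\sum_{\lambda\in\F_M^2}\psi(tQ(\lambda))\,W(\lambda)\quad(t\in\F_M),
\qquad
\Pi=\frac1{M+1}\Big(I+\sum_{t\in\F_M}\chi(t^2-d)\,V_t\Big).
\]

\begin{lemma}\label{lem:projection}
The matrix $\Pi$ is an orthogonal projection of rank one.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:group}
V_{-t}V_t=I,\qquad V_sV_t=V_{(st+d)/(s+t)}\quad\text{if }s+t\ne0 .
\end{equation}
By \eqref{eq:weyl}, the coefficient of $W(\nu)$, $\nu=(K,L)$, in $V_sV_t$ is
\begin{align*}
&\frac1{M^2}\sum_{k,\ell}\psi\Big(sQ(k,\ell)+tQ(K-k,L-\ell)+\frac{K\ell-kL}2\Big)\\
&\qquad=\frac{\psi(tQ(\nu))}{M^2}\sum_{k,\ell}\psi\Big((s+t)\big(\ell^2-k^2/d\big)+\ell(tL-K)+k(L-tK/d)\Big).
\end{align*}
Suppose that $s+t=0$. The last sum vanishes unless $K=tL$ and $L=tK/d$. Since $t^2\ne d$, these equations force $\nu=0$, and then the coefficient is $1$.

Suppose that $s+t\ne0$. We evaluate the sums over $k$ and $\ell$ by \eqref{eq:gauss1}. The product of their prefactors is $\chi(-d)G^2=-M$. Moreover,
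\[
(tL-K)^2-d(L-tK/d)^2=(t^2-d)\,Q(\nu).
\]
The coefficient is therefore
\[
-\frac1M\,\psi\Big(\Big(t-\frac{t^2-d}{s+t}\Big)Q(\nu)\Big)=-\frac1M\,\psi\Big(\frac{st+d}{s+t}\,Q(\nu)\Big).
\]
This proves \eqref{eq:group}. Since $V_t^*=V_{-t}$, each $V_t$ is unitary.

The group $\F_M(\sqrt d)^\times/\F_M^\times$ has $M+1$ elements, represented by $1$ and by $t+\sqrt d$ for $t\in\F_M$. We have $(s+\sqrt d)(t+\sqrt d)=st+d+(s+t)\sqrt d$. Hence \eqref{eq:group} says that $1\mapsto I$, $t+\sqrt d\mapsto V_t$ is a unitary representation of this group. The quadratic character of the norm is a character of the same group, and its value at $t+\sqrt d$ is $\chi(t^2-d)$. Thus $\Pi$ is the average of a unitary representation, so it is an orthogonal projection. Finally, $\Tr V_t=-1$, and \eqref{eq:gauss3} gives
\[
\Tr\Pi=\frac1{M+1}\Big(M-\sum_t\chi(t^2-d)\Big)=1.\qedhere
\]
\end{proof}

Write $\Pi=xx^*$ with $\|x\|_2=1$. The squared moduli of the coefficients of $x$ involve character sums with the cubic $s^3-ds$. In characteristic three this cubic is an additive bijection, which turns those sums into Gauss sums.

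\begin{proposition}\label{pr:flat}
For all $a\in\F_M\cup\{\infty\}$ and $b\in\F_M$, we have $(M+1)|\langle x,\varphi_{a,b}\rangle|^2\in\{0,2\}$. Consequently, $x$ has exactly $(M+1)/2$ nonzero coefficients in each basis $\mathcal B_a$.
\end{proposition}

\begin{proof}
Let $Q_a=Q(\lambda_a)\ne0$. By \eqref{eq:ambiguity} and \eqref{eq:gauss1},
\[
\langle V_t\varphi_{a,b},\varphi_{a,b}\rangle=-\frac1M\sum_u\psi(tQ_au^2+bu)=
\begin{cases}
-\one_{\{b=0\}},&t=0,\\[4pt]
-\dfrac GM\,\chi(tQ_a)\,\psi\Big(-\dfrac{b^2}{tQ_a}\Big),&t\ne0 .
\end{cases}
\]
Since $|\langle x,\varphi\rangle|^2=\langle\Pi\varphi,\varphi\rangle$ and $\chi(-d)=-\chi(-1)$, it follows that
\[
(M+1)|\langle x,\varphi_{a,b}\rangle|^2=1+\chi(-1)\one_{\{b=0\}}-\frac GM\chi(Q_a)\,S,
\qquad
S=\sum_{t\ne0}\chi(t^3-dt)\,\psi\Big(-\frac{b^2}{tQ_a}\Big).
\]
Substitute $t=d/s$. Then $t^3-dt=-d^2s^{-4}(s^3-ds)$, and so
\[
S=\chi(-1)\sum_{s\in\F_M}\chi(s^3-ds)\,\psi\Big(-\frac{b^2s}{dQ_a}\Big),
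\]
where the added term $s=0$ is zero.

The map $s\mapsto s^3-ds$ is additive. It is bijective because $d$ is not a square. Composition with it therefore permutes the additive characters of $\F_M$. Hence there is a unique $y=y(a,b)\in\F_M$ with
\[
\psi\big(y(s^3-ds)\big)=\psi\Big(-\frac{b^2s}{dQ_a}\Big)\qquad\text{for all }s\in\F_M,
\]
and $y=0$ if and only if $b=0$. Taking $s^3-ds$ as the summation variable and using \eqref{eq:gauss2}, we get $S=\chi(-1)\chi(y)G$. As $G^2=\chi(-1)M$, we conclude that
\begin{equation}\label{eq:flat}
(M+1)|\langle x,\varphi_{a,b}\rangle|^2=
\begin{cases}1+\chi(-1),&b=0,\\ 1-\chi\big(Q_a\,y(a,b)\big),&b\ne0 .\end{cases}
\end{equation}
Each value is $0$ or $2$. The number of nonzero coefficients in each basis follows from Parseval's identity.
\end{proof}

The same obstruction occurs for a full Gabor frame with a cubic phase window, if the cyclic group is replaced by $(\F_M,+)\cong\Z_3^n$. The window uses ninth roots of unity, as in the qutrit gate of \cite{HV}.

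\begin{corollary}
For $M=3^n$, there is a window $g$ such that $\{\psi(\ell\,\cdot)\,g(\cdot-k)\}_{k,\ell\in\F_M}$ is an $M$-MUB frame that stops spanning $\C^M$ after a suitable $M(M+1)/2$ of its $M^2$ vectors are deleted.
\end{corollary}

\begin{proof}
Fix a basis $\theta_1,\dots,\theta_n$ of $\F_M$ over $\F_3$, and let $t_{abc}\in\{0,1,2\}$ represent $\tr(\theta_a\theta_b\theta_c)$. For integers $u_1,\dots,u_n$, set
\[
h\Big(\sum_au_a\theta_a\Big)=e\Big(\frac19\sum_{a,b,c}t_{abc}u_au_bu_c\Big).
\]
Since $t_{abc}$ is symmetric, adding $3$ to some $u_a$ changes the cubic form by a multiple of $9$. So $h$ is well defined, and expanding the cubic form gives $h(u+v)=h(u)h(v)\psi(u^2v+uv^2)$. With $g=M^{-1/2}h$, we obtain
\[
\psi(\ell j)\,g(j-k)=h(-k)\,h(j)\,\varphi_{-k,\ \ell+k^2}(j).
\]
Up to a unitary map and phases, the frame is thus $\bigcup_{a\in\F_M}\mathcal B_a$. Now apply Proposition~\ref{pr:flat}.
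\end{proof}

\begin{remark}
Proposition~\ref{pr:flat} has two consequences outside frame theory. First, for any unit vector, the average over $M+1$ MUB of the Shannon entropy of its squared coefficient moduli is at least $\log\frac{M+1}2$ \cite{Iva,San}. This is known to be tight for $M=3$, see for instance \cite{RMM}. The vector $x$ shows that it is tight for every $M=3^n$. Second, $x$ is MUB-balanced, so such states exist in the dimensions $9^k\equiv1\pmod4$.
\end{remark}

\subsection{The case of larger characteristic}

In other odd characteristics, a Galois symmetry excludes equality. Galois automorphisms were applied to MUB-balanced states in \cite{ABD}.

\begin{lemma}\label{lem:galois}
Let $M=r^n$ with $r\ge5$ prime. Suppose that $x\ne0$ and that $P_{a,b}=|\langle x,\varphi_{a,b}\rangle|^2$ is rational for all $a,b\in\F_M$. Then the support of $x$ is an affine $\F_r$-subspace of $\F_M$.
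\end{lemma}

\begin{proof}
Expanding the square gives
\[
P_{a,b}=\frac1M\sum_{u,v\in\F_M}x(u+v)\overline{x(u-v)}\,\psi(-4auv-2bv).
\]
For $v\ne0$, the pair $(4uv,2v)$ determines $(u,v)$. By Fourier inversion,
\[
x(u+v)\overline{x(u-v)}=\frac1M\sum_{a,b\in\F_M}P_{a,b}\,\psi(4auv+2bv)\qquad(v\ne0).
\]
The right side lies in $\mathbb Q(e(1/r))$. For $t\in\F_r^\times$, the automorphism $e(1/r)\mapsto e(t/r)$ sends it to the same expression with $tv$ in place of $v$. Let $X$ be the support of $x$. It follows that if $u\pm v\in X$, then $u+tv\in X$ for all $t\in\F_r^\times$.

In other words, $X$ contains the $\F_r$-line through any two of its points, except possibly their midpoint. Apply this again to $u+v$ and $u+2v$. Their midpoint differs from $u$ because $r\ne3$, so $u\in X$ as well. Thus $X$ contains the whole line through any two of its points. Since $r$ is odd, $X$ is an affine subspace.
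\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:barrier}]
The first assertion is part of Proposition~\ref{pr:second}. For $M=3^n$, Proposition~\ref{pr:flat} provides the vector $x$. Deleting the $(M+1)^2/2$ frame vectors that are not orthogonal to $x$ leaves a family that does not span.

Conversely, suppose that a unit vector $x$ is orthogonal to all frame vectors outside a set of size $(M+1)^2/2$. By Proposition~\ref{pr:second}, all its squared coefficient moduli lie in $\{0,2/(M+1)\}$. In particular they are rational, and the basis $\mathcal B_\infty$ shows that the support of $x$ has size $(M+1)/2$. This number exceeds $1$ and is not divisible by the characteristic $r$, so it is not a power of $r$. Lemma~\ref{lem:galois} now forces $r=3$.
\end{proof}

\subsection{The case of general $\alpha$ and $C$}

We next need a signal that is supported on a small fraction of each basis, for a comparable fraction of the bases. The quadratic forms below are familiar from the theory of cyclic codes, where their ranks have been computed, see \cite{FL}. We include the short argument for the count that we use.

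\begin{lemma}\label{lem:sparse}
Let $M=r^n$, where $r$ is an odd prime and $n$ is odd, and let $x(j)=M^{-1/2}\psi(j^{r+1})$. For at least $M/r$ values of $a\in\F_M$, the vector $x$ has at most $M/r$ nonzero coefficients in $\mathcal B_a$.
\end{lemma}

\begin{proof}
The function $f_a(j)=\tr(j^{r+1}-aj^2)$ is a quadratic form over $\F_r$, and
\[
f_a(j+u)-f_a(j)-f_a(u)=\tr\big(j(u^r+u^{1/r}-2au)\big).
\]
Its radical is $R_a=\{u:\ u^r+u^{1/r}=2au\}$. Since $r$ is odd, $f_a$ vanishes on $R_a$ and is invariant under translations by $R_a$. Therefore
\[
\langle x,\varphi_{a,b}\rangle=\frac1M\sum_je\big(f_a(j)/r\big)\,\psi(-bj)
\]
vanishes unless $\tr(bu)=0$ for all $u\in R_a$. It suffices to find $M/r$ values of $a$ with $|R_a|=r$.

Every $u\ne0$ lies in exactly one $R_a$. If $tu$ lies in the same $R_a$, where $t\in\F_M$, then $(t^r-t)u^r=(t-t^{1/r})u^{1/r}$. Multiplying by $u$, we see that $c=(t^r-t)u^{r+1}$ satisfies $c=c^{1/r}$. So $c\in\F_r$, and
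\[
c\,\tr(u^{-r-1})=\tr(t^r-t)=0 .
\]
If $f_0(1/u)\ne0$, this gives $c=0$ and $t\in\F_r$. In that case $R_a=\F_ru$.

The form $f_0$ is nondegenerate. Indeed, $u\in R_0$ means $u^{r^2}=-u$, and iterating $n$ times gives $u=(-1)^nu=-u$. By Lemma~\ref{lem:gauss}, $f_0$ has $M/r$ zeros. Thus there are $M-M/r$ elements $u\neq0$ with $f_0(1/u)\ne0$. They account for $(M-M/r)/(r-1)=M/r$ distinct values of $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tradeoff}]
Theorem~\ref{th:barrier} gives $p_*(\alpha,C)\le1/2$. If $m\ge\alpha M$ and a fraction $p$ of the vectors is erased, then \eqref{eq:second} gives $B_{\Phi_J}\le m$ and
\begin{equation}\label{eq:ratio}
A_{\Phi_J}\ge m\Big(1-p-\sqrt{p(1-p)/\alpha}\Big).
\end{equation}
The right side decreases on $[0,1/2]$, so rounding the number of erasures down does no harm. For $\alpha=1$ it is positive for all $p<1/2$, which proves the statement about the limit.

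For $p=\alpha\delta^2/(1+2\alpha\delta)$, we have $p\le\delta/2$ and $(\delta-p)^2\ge\delta^2-2\delta p=p/\alpha$. Hence the right side of \eqref{eq:ratio} is at least $m(1-\delta)=mC^{-2}$. This proves the lower bound on $p_*$.

For the upper bound, let $M=r^n$ with $n$ odd and large, and put
\[
m=\lceil\alpha M\rceil,\qquad k=\min\Big\{m,\Big\lceil\frac{\delta mr}{r-1}\Big\rceil\Big\}.
\]
By assumption, $\frac{\alpha\delta r}{r-1}\le\frac r{(r-1)(r+2)}<\frac1r$. So $k\le M/r$ for large $n$. Form an $m$-MUB frame from $k$ of the bases given by Lemma~\ref{lem:sparse} and $m-k$ further standard bases. In each of the first $k$ bases, erase $M/r$ vectors that carry all nonzero coefficients of $x$. The erased fraction is $k/(rm)\le\delta/(r-1)+o(1)$, and the surviving set $J$ satisfies
\[
\frac M{|J|}\sum_{j\in J}|\langle x,\varphi_j\rangle|^2=\frac{m-k}{m-k/r}=1-\frac{k(1-1/r)}{m-k/r}.
\]
This is zero if $k=m$. Otherwise it is smaller than $1-k(1-1/r)/m\le1-\delta=C^{-2}$. By Lemma~\ref{lem:test}, for every fixed $p>\delta/(r-1)$ and all large odd $n$, the frame is not a $(p,C)$-NERF.

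Finally, as $\alpha\delta\to0$, the prime number theorem provides an admissible prime $r=(1-o(1))/(\alpha\delta)$. This gives the asymptotic formula.
\end{proof}

\section{Limits of robustness to erasures for Gabor frames}\label{sec:Gabor}

\subsection{The Alltop window}

Let $M$ be prime. We test the frame on the periodized Gaussian
\[
x(j)=\sum_{n\in\Z,\ n\equiv j\ (\mathrm{mod}\ M)}e^{-\pi n^2/M}.
\]
By Poisson summation, $\|x\|_2^2\ge\sum_{n\in\Z}e^{-2\pi n^2/M}\ge\sqrt{M/2}$. A signal of width about $\sqrt M$ was used for a small number of bases by Ambainis \cite{Amb}. To reach a positive proportion of the bases, we use all slopes $a\equiv v/u$ with small $u$ and $v$, and apply the classical major arc approximation for theta sums.

\begin{lemma}\label{lem:theta}
Let $M$ be prime and $1\le m\le M/80$. There is a set $S\subset\Z_M$ of size $m$ with the following property. For every $a\in S$ and every $p\in[3/M,1/2]$, there is a set $E_a\subset\Z_M$ with $|E_a|\le pM$ and
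\[
\sum_{b\notin E_a}|\langle x,\varphi_{a,b}\rangle|^2\le12\exp\Big(-\frac{p^2M}{120\,m}\Big)\|x\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $R=\lceil\sqrt{3m}\,\rceil$, so that $R^2\le8m<M$. The number of coprime pairs $(u,v)\in\{1,\dots,R\}^2$ is at least $R^2(1-\sum_{k\ge2}k^{-2})\ge R^2/3\ge m$. Their ratios $v/u$ are distinct modulo $M$, since $vu'\equiv v'u$ implies $vu'=v'u$ in this range. Let $S$ consist of $m$ of these ratios.

Fix $a\equiv v/u$ in $S$, and put $D=u^2+4v^2\le40m\le M/2$. Write $au=v+hM$ with $h\in\Z$. Then $\gcd(h,u)=1$ and $a/M=h/u+v/(uM)$. By Lemma~\ref{lem:incomplete},
\[
e(-hn^2/u)=\sum_{s=0}^{u-1}c_s\,e(-sn/u),\qquad|c_s|\le\sqrt{2/u}.
\]
With $\tau=(u+2iv)/(uM)$, Poisson summation gives
\begin{align*}
\sqrt M\,\langle x,\varphi_{a,b}\rangle
&=\sum_{s=0}^{u-1}c_s\sum_{n\in\Z}e^{-\pi\tau n^2}e\Big(-n\Big(\frac bM+\frac su\Big)\Big)\\
&=\tau^{-1/2}\sum_{s=0}^{u-1}c_s\sum_{k\in\Z}\exp\Big(-\frac\pi\tau\Big(\frac bM+\frac su+k\Big)^2\Big).
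\end{align*}
Here $|\tau|=\sqrt D/(uM)$ and $\mathrm{Re}(1/\tau)=u^2M/D$. As $s$ and $k$ vary, $t=ub+M(s+uk)$ runs once through the integers congruent to $ub$ modulo $M$. Hence
\begin{equation}\label{eq:theta}
|\langle x,\varphi_{a,b}\rangle|\le\sqrt2\,D^{-1/4}\sum_{t\equiv ub\ (\mathrm{mod}\ M)}e^{-\pi t^2/(MD)} .
\end{equation}

Let $T=pM/3$, and let $E_a$ be the set of those $b$ for which $ub$ is congruent to an integer in $[-T,T]$. Then $|E_a|\le2T+1\le pM$. Put $\Theta_b=\sum_{t\equiv ub}e^{-\pi t^2/(2MD)}$. Comparison with the integral of the Gaussian gives
\[
\Theta_b\le1+\sqrt{2D/M}\le2,\qquad\sum_b\Theta_b\le1+\sqrt{2MD}\le2\sqrt{MD}.
\]
For $b\notin E_a$, every $t$ in \eqref{eq:theta} satisfies $|t|>T$. Therefore
\[
\sum_{b\notin E_a}|\langle x,\varphi_{a,b}\rangle|^2\le\frac2{\sqrt D}\,e^{-\pi T^2/(MD)}\sum_b\Theta_b^2\le8\sqrt M\,e^{-\pi p^2M/(9D)} .
\]
It remains to use $8\sqrt M\le12\|x\|_2^2$ and $D\le40m$.
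\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alltop}]
For the first part, the claimed bound is smaller than $1$ if $m>M/80$ or $pM<3$. Otherwise, choose $F$ with $-3F=S$, where $S$ is given by Lemma~\ref{lem:theta}. Identify the frame with $\bigcup_{a\in S}\mathcal B_a$ by \eqref{eq:alltop}. The set $J=\{(a,b):a\in S,\ b\notin E_a\}$ has size at least $(1-p)mM\ge mM/2$. Lemma~\ref{lem:test} gives $C^{-2}\le24\exp(-p^2M/(120m))$, as required.

For the second part, at least $M$ vectors must survive. Thus $(1-p)M^2>M-1$, and so $(1-p)M>4/5$. The integer $m=\lceil2(1-p)M\rceil$ is then at most $4(1-p)M$. If $m>M/80$, then $1-p>1/320$ and the claimed bound is smaller than $1$. Otherwise, apply Lemma~\ref{lem:theta} with this $m$ and with $1/2$ in place of $p$. The resulting set $J$ has size at least $mM/2\ge(1-p)M^2$. Lemma~\ref{lem:test}, applied to the full frame, gives
\[
C^{-2}\le24\exp\Big(-\frac M{480m}\Big)\le24\exp\Big(-\frac1{1920(1-p)}\Big).\qedhere
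\]
\end{proof}

\subsection{The case of a general window}

If there are few time shifts, then all the shifted windows are nearly constant on a common large set of coordinates. Such a set contains a combinatorial cube, and the Fourier transform of a cube is concentrated on a small fraction of the frequencies. Cubes play a similar role as obstructions in the theory of $\Lambda(p)$ sets, see \cite{FP}.

\begin{proposition}\label{pr:cube}
Let $\|g\|_2=1$, $|F|=K\ge1$, $0<p\le1/2$ and $0<\varepsilon\le1/5$. Assume that
\[
\log M\ge4K(p\varepsilon^2)^{-9}\log(3/\varepsilon).
\]
Then there are $x\ne0$ and $L\subset\Z_M$ with $|L|\le pM$ such that
\[
\sum_{k\in F}\sum_{\ell\notin L}|\langle x,\pi(k,\ell)g\rangle|^2\le8K\varepsilon^2\|x\|_2^2 .
\]
\end{proposition}

\begin{proof}
For $j\in\Z_M$, let $\gamma(j)=(\overline{g(j-k)})_{k\in F}\in\C^K$. Since $\sum_j\|\gamma(j)\|_2^2=K$, at least half of these vectors lie in the ball of radius $\varrho=\sqrt{2K/M}$ about the origin. This ball is covered by at most $(3/\varepsilon)^{2K}$ balls of radius $\varepsilon\varrho$ with centers inside it. Hence there are $\gamma_0\in\C^K$ and $X\subset\Z_M$ with
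\[
\|\gamma_0\|_2\le\varrho,\qquad|X|\ge\tfrac12(\varepsilon/3)^{2K}M,\qquad\|\gamma(j)-\gamma_0\|_2\le\varepsilon\varrho\quad(j\in X).
\]

Let $\beta=23/24$, and let $s$ be the least integer with $\beta^{2s}\le p\varepsilon^2$. Since $\beta^{17}<1/2$, we have $2^{s-1}\le(p\varepsilon^2)^{-17/2}$, and thus $2^s\le(p\varepsilon^2)^{-9}$. It follows that
\[
s\log5+2^s\log\frac{2M}{|X|}\le2^s\big(\log20+2K\log(3/\varepsilon)\big)\le2^s\cdot4K\log(3/\varepsilon)\le\log M .
\]
By Lemma~\ref{lem:cube}, $X$ contains a cube $H=j_0+\{0,h_1\}+\dots+\{0,h_s\}$ whose generators satisfy no nontrivial relation with coefficients in $\{-2,\dots,2\}$. Let $x=\one_H$, so that $\|x\|_2^2=2^s$. Put $\hat x(\ell)=\sum_{j\in H}e(-j\ell/M)$ and $\theta_i=2\pi h_i\ell/M$.

For $|y|\le1$, we have
\[
1+\frac y2-\sqrt{1+y}=\frac{y^2/4}{1+y/2+\sqrt{1+y}}\ge\frac{y^2}{12}.
\]
Therefore
\[
|\hat x(\ell)|=2^{s/2}\prod_{i=1}^s\sqrt{1+\cos\theta_i}\le2^{s/2}\prod_{i=1}^s\Big(\beta+\frac{\cos\theta_i}2-\frac{\cos2\theta_i}{24}\Big).
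\]
Expand the last product and sum over $\ell$. By the choice of the $h_i$, only the constant term contributes, so $\sum_\ell|\hat x(\ell)|\le M2^{s/2}\beta^s$. The set $L=\{\ell:|\hat x(\ell)|>2^{s/2}\beta^s/p\}$ thus has at most $pM$ elements, and
\[
\sum_{\ell\notin L}|\hat x(\ell)|^2\le\frac{M2^s\beta^{2s}}p\le M2^s\varepsilon^2 .
\]

Finally, for every $\ell$,
\[
\big(\langle x,\pi(k,\ell)g\rangle\big)_{k\in F}=\hat x(\ell)\gamma_0+\sum_{j\in H}\big(\gamma(j)-\gamma_0\big)e(-j\ell/M).
\]
The squared norms of the first term, summed over $\ell\notin L$, total at most $\varrho^2M2^s\varepsilon^2=2K\varepsilon^22^s$. By Parseval's identity, the same bound holds for the second term. The claim follows from $\|y+z\|_2^2\le2\|y\|_2^2+2\|z\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:log}]
We may assume that $\|g\|_2=1$. If $K=|F|<c(p,C)\log M$, then Proposition~\ref{pr:cube} applies with $\varepsilon=1/(5C)$. The set $J=F\times(\Z_M\setminus L)$ has size at least $(1-p)KM\ge KM/2$. Lemma~\ref{lem:test} then gives $C^{-2}\le16\varepsilon^2=\frac{16}{25}C^{-2}$, a contradiction.
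\end{proof}

\begin{remark}
In \cite[Section 6.1]{SS}, $\Delta(p)$ denotes the smallest lower frame bound that remains after at most a fraction $p$ of $(g,F\times\Z_M)$ is erased. The experiments there suggest that $\Delta(1/3)$ stays away from zero for fixed $|F|$. Proposition~\ref{pr:cube} shows instead that $\Delta(p)\to0$ as $M\to\infty$, for every fixed $p>0$ and fixed $|F|$, uniformly over unit windows. Those experiments sample the erased set at random, whereas the set $F\times L$ above is adapted to the window.
\end{remark}

\section{Further discussion}\label{sec:discussion}

Theorem~\ref{th:barrier} settles the threshold for maximal MUB frames as a class, but not for each family of them. In particular, we do not know whether the full Alltop frame in prime dimensions is a $(p,C)$-NERF for some fixed $p>1/2$ and fixed $C$. A proof would have to use more than unbiasedness, and more than the finite field identities that also hold over $\F_{3^n}$. By Theorem~\ref{th:alltop}, the constant would have to grow at least exponentially in $1/(1-p)$.

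Three quantitative questions also remain. The function $p_*(\alpha,C)$ is determined here only in the limits described in Theorem~\ref{th:tradeoff}. For Alltop frames in prime dimensions with fixed $C>1$ and the worst set $F$ of density $\alpha$, the admissible erasure rate lies between constant multiples of $\alpha$ and $\sqrt\alpha$, and we do not know its order. Finally, we have not proved an upper bound that matches Theorem~\ref{th:log}.

\begin{thebibliography}{99}\small

\bibitem{Alltop} W. O. Alltop, Complex sequences with low periodic correlations, \emph{IEEE Trans. Inform. Theory} 26 (1980), 350--354.

\bibitem{Amb} A. Ambainis, Limits on entropic uncertainty relations for 3 and more MUBs, arXiv:0909.3720.

\bibitem{ASSW} I. Amburg, R. Sharma, D. M. Sussman and W. K. Wootters, States that ``look the same'' with respect to every basis in a mutually unbiased set, \emph{J. Math. Phys.} 55 (2014); arXiv:1407.4074.

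\bibitem{ABD} D. M. Appleby, I. Bengtsson and H. B. Dang, Galois unitaries, mutually unbiased bases, and MUB-balanced states, \emph{Quantum Inf. Comput.} 15 (2015).

\bibitem{BW} M. A. Ballester and S. Wehner, Entropic uncertainty relations and locking: tight bounds for mutually unbiased bases, \emph{Phys. Rev. A} 75 (2007); arXiv:quant-ph/0606244.

\bibitem{FL} K. Feng and J. Luo, Weight distribution of some reducible cyclic codes, \emph{Finite Fields Appl.} 14 (2008), 390--409.

\bibitem{FM} M. Fickus and D. G. Mixon, Numerically erasure-robust frames, \emph{Linear Algebra Appl.} 437 (2012), 1394--1407.

\bibitem{FW} V. Fiorentino and S. Weigert, Uncertainty relations for the support of quantum states, arXiv:2209.09817.

\bibitem{FP} J. J. F. Fournier and L. Pigno, Analytic and arithmetic properties of thin sets, \emph{Pacific J. Math.} 105 (1983), 115--141.

\bibitem{HV} M. Howard and J. Vala, Qudit versions of the qubit $\pi/8$ gate, \emph{Phys. Rev. A} 86 (2012), 022316.

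\bibitem{Iva} I. D. Ivanovi\'c, An inequality for the sum of entropies of unbiased quantum measurements, \emph{J. Phys. A} 25 (1992), L363--L364.

\bibitem{Katz} N. M. Katz, Rigid local systems and a question of Wootters, \emph{Commun. Number Theory Phys.} 6 (2012), 223--278.

\bibitem{Li} D. Li, Sharp total-support uncertainty for the standard complete set of mutually unbiased bases, arXiv:2609.16030.

\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed., Cambridge University Press, 1997.

\bibitem{RMM} A. Riccardi, C. Macchiavello and L. Maccone, Tight entropic uncertainty relations for systems with dimension three to five, arXiv:1701.04304.

\bibitem{SS} P. Salanevich and N. Q. D. Strachan, Robustness to noise and erasures of Gabor frames in finite dimensions, arXiv:2509.01325.

\bibitem{San} J. S\'anchez, Entropic uncertainty and certainty relations for complementary observables, \emph{Phys. Lett. A} 173 (1993), 233--239.

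\bibitem{Sze} E. Szemer\'edi, On sets of integers containing no four elements in arithmetic progression, \emph{Acta Math. Acad. Sci. Hungar.} 20 (1969), 89--104.

\bibitem{Wang} Y. Wang, Random matrices and erasure robust frames, arXiv:1403.5969.

\bibitem{WF} W. K. Wootters and B. D. Fields, Optimal state-determination by mutually unbiased measurements, \emph{Ann. Physics} 191 (1989), 363--381.

\bibitem{WYM} S. Wu, S. Yu and K. M{\o}lmer, Entropic uncertainty relation for mutually unbiased bases, \emph{Phys. Rev. A} 79 (2009); arXiv:0811.2298.

\end{thebibliography}

\appendix

\section{Appendix: Arithmetic and combinatorial tools}

\subsection{Character sums}

The following facts are classical, see \cite[Chapters 5 and 6]{LN}.

\begin{lemma}\label{lem:gauss}
Let $M=r^n$ with $r$ an odd prime, and let $G=\sum_{u\in\F_M}\chi(u)\psi(u)$. Then $G^2=\chi(-1)M$. For $a,d\in\F_M^\times$ and $b,y\in\F_M$,
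\begin{align}
\sum_{u\in\F_M}\psi(au^2+bu)&=\chi(a)\,G\,\psi\big(-b^2/(4a)\big),\label{eq:gauss1}\\
\sum_{u\in\F_M}\chi(u)\psi(yu)&=\chi(y)\,G,\label{eq:gauss2}\\
\sum_{t\in\F_M}\chi(t^2-d)&=-1.\label{eq:gauss3}
\end{align}
If $n$ is odd, a nondegenerate quadratic form on $\F_r^n$ has exactly $r^{n-1}$ zeros.
\end{lemma}

\begin{lemma}\label{lem:incomplete}
If $u\ge1$ and $\gcd(h,u)=1$, then $\big|\sum_{n=0}^{u-1}e((hn^2+sn)/u)\big|\le\sqrt{2u}$ for every integer $s$.
\end{lemma}

\begin{proof}
Expand the squared modulus, and let $w$ be the difference of the two summation variables. For fixed $w$, the remaining sum has modulus $u$ if $2hw\equiv0\pmod u$, and vanishes otherwise. This congruence has at most two solutions modulo $u$.
\end{proof}

\subsection{Cubes in dense sets}

We use Szemer\'edi's cube lemma \cite{Sze}, with an independence condition added to the usual proof.

\begin{lemma}\label{lem:cube}
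Let $X\subset\Z_M$ be nonempty, and assume that $M\ge5^s(2M/|X|)^{2^s}$. Then $X$ contains a set $j_0+\{0,h_1\}+\dots+\{0,h_s\}$ such that $\sum_ic_ih_i\ne0$ in $\Z_M$ for every nonzero $c\in\{-2,\dots,2\}^s$.
\end{lemma}

\begin{proof}
Put $X_0=X$ and $\sigma=|X|/(2M)$. We choose $h_1,\dots,h_s$ in turn so that the sets $X_{i+1}=X_i\cap(X_i-h_{i+1})$ satisfy $|X_i|\ge2M\sigma^{2^i}$ for all $i$.

Suppose that $h_1,\dots,h_i$ have been chosen, where $i<s$. Then $|X_i|\ge2\cdot5^s\ge6\cdot5^i$. Call $h$ forbidden if $h$ or $2h$ equals $\sum_{l\le i}c_lh_l$ for some integers $|c_l|\le2$. There are at most $3\cdot5^i\le|X_i|/2$ forbidden values. They contribute at most $|X_i|^2/2$ to the sum
\[
\sum_{h\in\Z_M}|X_i\cap(X_i-h)|=|X_i|^2 .
\]
So some value $h_{i+1}$ that is not forbidden gives $|X_{i+1}|\ge|X_i|^2/(2M)\ge2M\sigma^{2^{i+1}}$. At the end, any $j_0\in X_s$ has the required property.
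\end{proof}

\end{document}
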